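# Is Choosing Between Two Models Easier than Learning the Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models are often compared through an integral probability metric (IPM), such as total variation, the Wasserstein distance or a neural network distance. Choosing the closer of two models requires one bit of information about the data distribution. This looks much cheaper than estimating the two distances or learning the distribution. We show that, for every bounded IPM, the three tasks have the same worst-case sample complexity up to logarithmic factors. If $n$ samples suffice to select between two known models with error $\varepsilon$, then the empirical distribution of $n\log^8 n$ samples is within $O(\varepsilon)$ of the truth in expectation. Equivalences of this kind were previously known for distance estimation under particular metrics. We then allow the selected model to be worse by a multiplicative factor. We find the exact factor at which selection becomes easy for $\ell_r$ distances, $1<r<2$. For total variation on $k$ points, every fixed factor below 3 requires order $k/(\varepsilon^2\log k)$ samples for small $\varepsilon$, whereas factor 3 requires only $O(1/\varepsilon^2)$.

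## 1 Introduction

Training generative models usually produces several candidates, and held-out data must decide which one to keep. A common criterion is an *integral probability metric* (IPM): the largest difference between the model and the data distribution in the mean of a test function [Müller, 1997]. Different classes of test functions give total variation, the Wasserstein-1 distance, maximum mean discrepancy (MMD) and neural network distances [Arora et al., 2017].

One way to select a model is to learn the data distribution in the metric and then compute its distance to each candidate. This can be very expensive. In the Wasserstein distance, the number of samples grows exponentially with the dimension. It also seems wasteful, since only the order of the distances is used.

Even for the intermediate task of *estimating* a distance, lower bounds have been obtained one metric at a time. They are known for total variation [Valiant and Valiant, 2011; Jiao et al., 2018], MMD [Tolstikhin et al., 2016], Besov IPMs [Liang, 2019] and Wasserstein distances [Niles-Weed and Rigollet, 2022]. Each proof uses the structure of its metric. These results leave room for a rich class of test functions under which learning is expensive but comparing models is cheap. This is our first question: *Is there an IPM for which selection, or estimation, is substantially easier than learning?*

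Selection does become cheap if we accept a model that is three times as far from the data as the better one. The Scheffé test achieves this with $O(1/\varepsilon^2)$ samples [Devroye and Lugosi, 2001]. In total variation, smaller factors are impossible without a dependence on the domain size [Bousquet et al., 2019]. Our second question is: *How many samples does a factor below 3 cost?*

Our first contribution is a negative answer to the first question for all bounded IPMs. Selection between two fully known models saves at most a polylogarithmic factor in samples over learning. The constants are absolute, and no regularity of the test functions is needed.

Our second contribution is a set of lower bounds for approximate selection. If the learning rate is $n^{-\kappa}$ with $\kappa<1/2$, every factor below $2^{1-2\kappa}$ leaves an error of order at least $(n\log n)^{-\kappa}$. For $\ell_r$ distances we locate the exact factor at which the error drops to $n^{-1/2}$. For total variation we determine the optimal rate at every fixed factor below 3.

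## 2 Background

Let $\mathcal F$ be a class of measurable real functions on a space $\mathcal X$. To avoid measurability issues we take $\mathcal F$ countable; in the examples, use a countable dense subclass. For a finite signed measure $\mu$, write
$$\|\mu\|:=\sup_{f\in\mathcal F}\Big|\int f\,d\mu\Big| .$$
The IPM between distributions $P$ and $Q$ is $\|P-Q\|$.

We assume that the diameter $\sup_{x,y}\|\delta_x-\delta_y\|$ is finite and positive. Adding a constant to a test function does not change the IPM, and all errors below scale linearly with $\mathcal F$. We may therefore assume throughout that
$$|f|\le 1\ \text{ for all } f\in\mathcal F,\qquad \sup_{x,y}\|\delta_x-\delta_y\|\ge 1 .$$

Let $\hat P_n$ be the empirical distribution of $n$ independent samples from $P$. The *uniform convergence rate* is
$$U_n:=\sup_P\ \mathbb E\|\hat P_n-P\| .$$
We also use a weighted Rademacher complexity. For independent uniform signs $\sigma_i$, let
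$$T_m:=\sup\Big\{\mathbb E\Big\|\sum_{i=1}^m\sigma_ia_i\delta_{x_i}\Big\| \ :\ x_1,\dots,x_m\in\mathcal X,\ \sum_i a_i^2\le1\Big\},\qquad T_0:=0 .$$
The sequence $T_m$ is nondecreasing, and
$$T_m\le\sqrt m,\qquad T_{2m}\le\sqrt2\,T_m,\qquad U_m\le 2T_m/\sqrt m. \tag{1}$$
These follow from Cauchy–Schwarz, from splitting the sum into two halves, and from symmetrization, respectively.

Logarithms are natural unless a base is shown. We write $A\gtrsim B$ for $A\ge cB$, and $A\asymp B$ when both directions hold. The constants are absolute unless stated otherwise.

## 3 On the Sample Complexity of Selection

In each problem below, a possibly randomized algorithm knows $\mathcal F$ and receives $n$ independent samples from an arbitrary unknown $P$.

**Definition 1 (Selection).** Let $C\ge1$. A selection algorithm is also given two distributions $Q_+,Q_-$ and returns one of them, $\hat Q$. It is *$(C,\varepsilon)$-accurate* if, for all $P,Q_+,Q_-$,
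$$\Pr\Big(\|P-\hat Q\|\le C\min_{s\in\{+,-\}}\|P-Q_s\|+\varepsilon\Big)\ge 2/3 .$$
Let $\mathrm{Sel}_n(C)$ be the infimum of the achievable $\varepsilon$, and let $\mathrm{Sel}_n:=\mathrm{Sel}_n(1)$.

**Definition 2 (Estimation and learning).** An estimation algorithm is also given a distribution $Q$ and must return a number within $\varepsilon$ of $\|P-Q\|$. A learning algorithm must return a distribution within distance $\varepsilon$ of $P$. Both must succeed with probability at least $5/6$ on every instance. Let $\mathrm{Est}_n$ and $\mathrm{Learn}_n$ be the infima of the achievable $\varepsilon$.

The candidates are given exactly. Our lower bounds therefore also apply when the candidates can only be sampled.

### 3.1 Estimation and Learning as Subroutines

A learner gives an estimator, and an estimator gives a selection rule. We record these standard reductions first.

**Theorem 1 (Upper bound for selection).** For every bounded IPM,
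$$\mathrm{Sel}_n\le 2\,\mathrm{Est}_n\le 2\,\mathrm{Learn}_n\le 12\,U_n .$$

### 3.2 Selection is not Easier than Learning

Our main result reverses this chain.

**Theorem 2 (Lower bound for selection).** There is an absolute constant $c>0$ such that, for every bounded IPM and every $n\ge3$,
$$\mathrm{Sel}_n\ \ge\ c\,\max\Big\{U_{\lceil n\log^8n\rceil},\ \frac{U_n}{\log^4 n}\Big\}.$$

Finding a hard subclass of $\mathcal F$ would not prove this. Adding test functions changes the distances being compared, and can make the comparison easier. The proof has to control the supremum over the whole class from both sides.

The idea is to use only the growth of $T_m$. Take points $x_i$ and weights $a_i$ that nearly attain $T_m$. Starting from a base distribution, the two candidates add $\pm t\sum_i\sigma_ia_i\delta_{x_i}$. The data distribution adds $\omega t\sum_i\sigma_ia_i\theta_i\delta_{x_i}$, where $\omega$ is a hidden sign and the independent variables $\theta_i$ satisfy
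$$\Pr(\theta_i=1)=3/4,\qquad \Pr(\theta_i=-3)=1/4 .$$
Since $|\theta_i+1|=2$ always, one candidate is at distance about $2tT_m$. The variable $\theta_i-1$ has the same second moment but usually vanishes, so the other candidate is at distance at most about $2tT_{m/2}$. The candidates are thus separated at any scale where $T_m$ grows. If $T_m$ does not grow, then by (1) learning was already easy.

It remains to hide $\omega$. The variables $\theta$ and $-\theta$ agree in their first two moments. We show that a perturbation that is small in mean square can make them agree in logarithmically many moments, which hides $\omega$ from the sample. Mean square is the right measure here, because $T_m$ then bounds the effect of the perturbation on both distances. Appendix B gives the proof.

### 3.3 Implication: Plug-in Methods are Nearly Optimal for Every IPM

Theorems 1 and 2 immediately give the following.

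**Corollary 1.** For every bounded IPM and $n\ge3$, the quantities $\mathrm{Sel}_n$, $\mathrm{Est}_n$, $\mathrm{Learn}_n$ and $U_n$ are within a factor $O(\log^4n)$ of each other. If a $(1,\varepsilon)$-accurate selection algorithm uses $n$ samples, then the empirical distribution of $\lceil n\log^8n\rceil$ samples has expected error $O(\varepsilon)$ for every $P$.

In particular, $\|\hat P_n-Q\|$ is a minimax optimal estimator of every bounded IPM, up to logarithmic factors. The same holds for $\|\hat P_n-\hat Q_n\|$ when both distributions are unknown. Its expected error is at most $2U_n$, and an algorithm that knows $Q$ can simulate samples from $Q$.

## 4 Approximate Selection

We now allow a factor $C>1$. The Scheffé test, applied with a test function that nearly attains $\|Q_+-Q_-\|$, gives $\mathrm{Sel}_n(3)=O(n^{-1/2})$ for every bounded IPM. We ask what happens at smaller factors.

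### 4.1 Metrics with Polynomial Rates

When $U_n$ decays polynomially and more slowly than $n^{-1/2}$, the factor $\log^8n$ in Theorem 2 improves to $\log n$. The bound then also holds for constant approximation factors.

**Theorem 3 (Polynomial rates).** Suppose that $c_1n^{-\kappa}\le U_n\le c_2n^{-\kappa}$ for all $n$, where $c_1>0$ and $0\le\kappa<1/2$. Let $1\le C<2^{1-2\kappa}$. There is $c>0$, depending only on $c_1,c_2,\kappa,C$, such that for all $n\ge3$,
$$\mathrm{Sel}_n(C)\ge c\,(n\log n)^{-\kappa}.$$

This covers the Wasserstein-1 distance on $[0,1]^d$ for $d\ge3$, where $\kappa=1/d$ [Dudley, 1969]. It also covers Hölder test functions of smoothness $s<d/2$, where $\kappa=s/d$.

### 4.2 A Sharp Threshold for $\ell_r$ Distances

The permitted factor in Theorem 3 tends to 1 as $\kappa\to1/2$. This is unavoidable. For $1<r<2$, the $\ell_r$ distance on $\mathbb N$ is the IPM of the unit ball of the dual norm. Define
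$$C_r:=\sup_Z\frac{\|Z-2\,\mathbb EZ\|_{L_r}}{\|Z\|_{L_r}},$$
where $Z$ ranges over nonzero real random variables in $L_r$.

**Theorem 4 (Threshold for $\ell_r$).** Let $1<r<2$ and $\kappa=1-1/r$. The $\ell_r$ distance has $U_n\asymp n^{-\kappa}$, and $2^{1-2\kappa}\le C_r\le3^{1-2\kappa}$. Moreover:

1. If $C\ge C_r$, then $\mathrm{Sel}_n(C)\le 7/\sqrt n$.
2. If $1\le C<C_r$, then $\mathrm{Sel}_n(C)\ge c\,(n\log n)^{-\kappa}$ for all $n\ge3$, where $c>0$ depends only on $r$ and $C$.

The constant $2^{1-2\kappa}$ in Theorem 3 therefore cannot be raised above $3^{1-2\kappa}$.

### 4.3 Total Variation and VC Classes

For binary test functions, the lower bound holds all the way up to factor 3.

**Theorem 5 (Factors below 3).** Suppose $\mathcal F$ is $\{0,1\}$-valued and shatters $k\ge2$ points. For all $\gamma\in(0,2]$ and $n\ge1$,
$$\mathrm{Sel}_n(3-\gamma)\ \gtrsim\ \gamma^6\min\Big\{1,\sqrt{\frac{k}{n\log k}}\Big\}.$$

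A class of VC dimension $k$ has $U_n=O(\sqrt{k/n})$. For fixed $\gamma$, the bound is thus tight within $\sqrt{\log k}$ for every VC class.

For total variation on $k$ points it is tight up to constants. Jiao et al. [2018] estimate the distance to any known $Q$ with mean squared error $O(k/(n\log n))$, when $n\ge k/\log k$ and $\log n=O(\log k)$. In that range, Theorems 1 and 5 give
$$\mathrm{Sel}_n(C)=\Theta\Big(\sqrt{\frac{k}{n\log k}}\Big)\qquad\text{for every fixed } C\in[1,3).$$
Selection with factor $2.99$ needs the same order of samples as estimating the distance.

### 4.4 Comparison to Existing Lower Bounds

Table 1 lists the closest earlier bounds. By Theorem 1, each of our selection bounds also bounds estimation.

| Metric | Earlier result | This paper, for selection |
|---|---|---|
| Any bounded IPM | Dichotomy for whether finitely many samples suffice [Aiyer et al., 2026b] | Error $U_{\lceil n\log^8n\rceil}$ for $C=1$ |
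| Wasserstein-1, $d\ge3$ | Estimation error $(n\log n)^{-1/d}$ [Niles-Weed and Rigollet, 2022] | Error $(n\log n)^{-1/d}$ for $C<2^{1-2/d}$ |
| Hölder, $s<d/2$ | Estimation error $n^{-s/d}\frac{\log\log n}{\log n}$ [Liang, 2019] | Error $(n\log n)^{-s/d}$ for $C<2^{1-2s/d}$ |
| Total variation, any fixed $C<3$ and small fixed $\varepsilon$ | $\sqrt k$ samples, from the argument of Bousquet et al. [2019] | $k/\log k$ samples, which is tight |

*Table 1: Lower bounds, up to constant factors.*

## 5 Conclusion

We showed that, for every bounded IPM, choosing the closer of two models costs as many samples as learning the distribution, up to logarithmic factors. Larger savings require an approximation factor or assumptions on the distributions.

We have not determined the best power of the logarithm in the sample size of Theorem 2. It is at most 8, and total variation shows that it is at least 1. Our bounds are also worst-case over the data distribution and the candidates. Extending them to restricted families, such as smooth densities, for a general IPM remains open.

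## References

- A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens and L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.
- S. Aiyer, Y. Mansour, S. Moran and H. Shao. A theoretical framework for statistical evaluability of generative models. Preprint, 2026a.
- S. Aiyer, Y. Mansour, S. Moran, H. Shao and T. Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. Preprint, 2026b.
- S. Arora, R. Ge, Y. Liang, T. Ma and Y. Zhang. Generalization and equilibrium in generative adversarial nets. *ICML*, 2017.
- W. Bounliphone, E. Belilovsky, M. Blaschko, I. Antonoglou and A. Gretton. A test of relative similarity for model selection in generative models. *ICLR*, 2016.
- O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
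- C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- R. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 1969.
- K. Ji and Y. Liang. Minimax estimation of neural net distance. *NeurIPS*, 2018.
- J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.
- S. Kale, A. Shaeiri and K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- T. Liang. Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. Preprint, 2019.
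- S. Mahalanabis and D. Štefankovič. Density estimation in linear time. *COLT*, 2008.
- A. Müller. Integral probability metrics and their generating classes of functions. *Advances in Applied Probability*, 1997.
- J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.
- B. Sriperumbudur, K. Fukumizu, A. Gretton, B. Schölkopf and G. Lanckriet. On the empirical estimation of integral probability metrics. *Electronic Journal of Statistics*, 2012.
- I. Tolstikhin, B. Sriperumbudur and B. Schölkopf. Minimax estimation of maximum mean discrepancy with radial kernels. *NeurIPS*, 2016.
- G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.
- Y. Wu and P. Yang. Polynomial methods in statistical inference: theory and practice. *Foundations and Trends in Communications and Information Theory*, 2020.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

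## Appendix A: Related Work

Factor-3 selection in total variation goes back to Yatracos [1985]. Mahalanabis and Štefankovič [2008] and Bousquet et al. [2019] give lower bounds on the factor. The latter use a skewed perturbation hidden by a birthday-paradox argument, which stops at about $\sqrt k$ samples. Our two-valued variables $\theta$ are perturbations of the same kind. Kale et al. [2026] and Aamand et al. [2026] give fast algorithms at the factors achievable without dependence on the domain size.

Bounliphone et al. [2016] compare two generative models in MMD. Aiyer et al. [2026a,b] study which metrics allow model comparison from finitely many samples. They show that a bounded IPM is either estimable or admits no factor below 3. This is the closest earlier result for general classes. Theorem 2 concerns how many samples are needed when both tasks are possible.

Sriperumbudur et al. [2012] analyze plug-in estimators of general IPMs, and Ji and Liang [2018] give minimax bounds for neural network distances. Liang [2019] proves that estimation and learning have nearly the same rate for Besov IPMs. His result also covers smooth densities, which ours does not. We are not aware of an earlier bound that matches the rates of estimation and learning for all IPMs.

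Lower bounds from priors with matching moments are due to Lepski et al. [1999] and Cai and Low [2011]. Poissonization and Lemma 3 below are standard [Wu and Yang, 2020]. Canonne et al. [2022] use duality with weighted polynomial bounds to construct priors for tolerant testing, and Lemma 2 follows that approach. The quantity $T_m$ is a type-2 constant restricted to point masses; see Ledoux and Talagrand [1991] for type, symmetrization and contraction. The new step is to combine moment matching in mean square with the growth of $T_m$, which removes the need for a formula for the metric.

## Appendix B: Technical Details

### B.1 Proof of Theorem 1

Run an estimator with error $\varepsilon$ on both candidates, using the same sample, and return the candidate with the smaller estimate. Both estimates are accurate with probability at least $2/3$, and the excess distance is then at most $2\varepsilon$. If a learner returns $\tilde P$ with $\|\tilde P-P\|\le\varepsilon$, then $\|\tilde P-Q\|$ is within $\varepsilon$ of $\|P-Q\|$. Finally, Markov's inequality applied to $\|\hat P_n-P\|$ gives $\mathrm{Learn}_n\le6U_n$. ∎

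### B.2 Moment Matching in Mean Square

**Lemma 1.** Let $L\ge1$ be an integer, let $1\le h\le L$, and let $I=[-h,L^2/h]$. Let $p$ be a real polynomial of degree at most $L$ with $|p(y)|\le1+y^2$ on $I$. If $p_2$ is its quadratic Taylor polynomial at $0$, then
$$|p(y)-p_2(y)|\le1152\,|y|^3\qquad\text{for } |y|\le1/8 .$$

*Proof.* Let $v=(L^2/h-h)/2\in[0,L^2/2]$ and define
$$y(u)=v\big(1-\cos(u/L)\big)+L\sin(u/L).$$
For real $u$, the value $y(u)$ lies between $v\pm\sqrt{v^2+L^2}$, which are the endpoints of $I$. Also $|y(u)|\le|u|+u^2/4$. Hence $|p(y(u))|\le(1+u^2)^2=|u+i|^4$ on the real line.

The function $e^{iu}p(y(u))$ is a polynomial in $e^{iu/L}$, so it is bounded on the closed upper half-plane. Thus $e^{iu}p(y(u))/(u+i)^4$ is analytic there, vanishes at infinity, and has modulus at most 1 on the real line. The maximum principle and conjugate symmetry give
$$|p(y(u))|\le e^{1/2}(3/2)^4<9\qquad\text{for complex } |u|\le1/2 .$$

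On the circle $|u|=1/2$, comparing power series gives
$$|y(u)-u|\le\tfrac12\big(\cosh\tfrac12-1\big)+\big(\sinh\tfrac12-\tfrac12\big)<\tfrac14 .$$
By Rouché's theorem, every complex $z$ with $|z|\le1/4$ equals $y(u)$ for some $|u|<1/2$. So $|p(z)|\le9$ on that disc. By Cauchy's estimate, the $j$-th coefficient of $p$ has absolute value at most $9\cdot4^j$. For $|y|\le1/8$, the terms with $j\ge3$ therefore sum to at most $18(4|y|)^3$. ∎

**Lemma 2.** Let $\theta$ have mean zero and satisfy $|\theta|\le D$, where $D\ge1$. Let $\eta\in(0,1]$ and $b=5000D^3/\eta^2$. For $L,h$ as in Lemma 1, there are random variables $\xi^+,\xi^-$, defined jointly with $\theta$, such that:

1. both take values in $[-2bh,\ 2bL^2/h]$;
2. both have mean zero, and $\mathbb E(\xi^+)^j=\mathbb E(\xi^-)^j$ for $j=1,\dots,L$;
3. $\mathbb E(\xi^+-\theta)^2\le\eta^2$ and $\mathbb E(\xi^-+\theta)^2\le\eta^2$.

*Proof.* On real polynomials of degree at most $L$, define $\Lambda(g)=\mathbb Eg(\theta)-\mathbb Eg(-\theta)$. Since $\mathbb E\theta=0$, this functional vanishes on polynomials of degree at most 2.

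Suppose $|g(z)|\le b^2+z^2$ on the interval $bI$. Lemma 1 applies to $p(y)=g(by)/b^2$, and $D/b\le1/8$. Therefore
$$|\Lambda(g)|\le2b^2\cdot1152\,(D/b)^3\le\eta^2/2 .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $bI$ with
$$\int g\,d\mu=\Lambda(g)\ \text{ whenever }\deg g\le L,\qquad \int(b^2+z^2)\,d|\mu|\le\eta^2/2 .$$
Since $\Lambda(1)=0$, its positive and negative parts $\mu_+,\mu_-$ have the same mass $w$.

With probability $1/(1+w)$, set $\xi^\pm=\pm\theta$. Otherwise draw $\xi^+$ from $\mu_-/w$ and $\xi^-$ from $\mu_+/w$, independently of $\theta$. Both variables lie in $bI$, and for $\deg g\le L$,
$$\mathbb Eg(\xi^+)-\mathbb Eg(\xi^-)=\frac{\Lambda(g)-\int g\,d\mu}{1+w}=0 .$$
Moreover, $\mathbb E(\xi^\pm\mp\theta)^2\le\int(z^2+D^2)\,d|\mu|\le\eta^2$.

The common mean of $\xi^+$ and $\xi^-$ is therefore at most $\eta\le1$ in absolute value. Subtract it from both. This preserves the equality of moments and gives the range in item 1. It centers $\xi^\pm\mp\theta$, so item 3 still holds. ∎

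**Lemma 3.** Let $V,V'\ge0$ have the same first $L$ moments. Suppose that $(V-\lambda)^2$ and $(V'-\lambda)^2$ are at most $\lambda L/12$ for some $\lambda>0$. Then the Poisson mixtures with random means $V$ and $V'$ are within total variation distance $2^{-L}$.

*Proof.* Let $R_v$ be the likelihood ratio of $\mathrm{Poi}(v)$ to $\mathrm{Poi}(\lambda)$. Under $\mathrm{Poi}(\lambda)$, we have $\mathbb ER_vR_{v'}=\exp((v-\lambda)(v'-\lambda)/\lambda)$. Applying Cauchy–Schwarz and expanding the exponential,
$$4\,\mathrm{TV}^2\le\sum_{j\ge0}\frac{\big(\mathbb E(V-\lambda)^j-\mathbb E(V'-\lambda)^j\big)^2}{j!\,\lambda^j}\le4\sum_{j>L}\frac{(L/12)^j}{j!}\le4\sum_{j>L}4^{-j}\le4\cdot4^{-L}.$$
Here we used $j!\ge(j/e)^j$ and $e/12<1/4$. ∎

### B.3 Hard Instances for Selection

**Lemma 4.** For all $C\ge1$ and $n\ge1$, $\mathrm{Sel}_n(C)\ge1/(10\sqrt n)$.

*Proof.* Choose $x,y$ with $\|\delta_x-\delta_y\|\ge1/2$. Let $t=1/(10\sqrt n)$ and $Q_\pm=(\frac12\pm t)\delta_x+(\frac12\mp t)\delta_y$. Then $\|Q_+-Q_-\|\ge t$ and $\mathrm{KL}(Q_+,Q_-)\le10t^2$. By Pinsker's inequality, the two $n$-fold products are within total variation $\sqrt{1/20}<1/3$. Every algorithm therefore returns the wrong candidate with probability more than $1/3$ for some $P\in\{Q_+,Q_-\}$. ∎

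The next proposition is the common step in all our lower bounds.

**Proposition 1.** Let $x_1,\dots,x_m\in\mathcal X$, and let $a_i\ge0$ satisfy $\sum_ia_i^2=1$. Let $\theta,D,\eta$ be as in Lemma 2, and let $\theta_i$ be independent copies of $\theta$, independent of the signs $\sigma_i$. For $C\in[1,3]$, put
$$A_\pm=\mathbb E\Big\|\sum_i\sigma_ia_i(\theta_i\pm1)\delta_{x_i}\Big\|,\qquad G=A_+-CA_--400(\eta T_m+D).$$
If $G>0$, then
$$\mathrm{Sel}_n(C)\ \gtrsim\ \frac{\eta^2\,G}{D^3\sqrt{n\log(2m)+m}} .$$

*Proof.* **Step 1: the instance.** With $b$ from Lemma 2, set
$$L=\lceil\log_2(50m)\rceil,\qquad \nu=16n+\frac{2m}{L},\qquad t=\frac1{144\,b\sqrt{\nu L}},$$
$$\pi_i=\frac{a_i^2+1/m}{2},\qquad h_i=\min\big\{L,\sqrt{\nu L\pi_i}\big\}.$$
Then $\sum_i\pi_i=1$ and $a_i\le\sqrt{2\pi_i}$. Also $1\le h_i\le L$, because $\nu L\ge2m$.

Independently for each $i$, draw $(\theta_i,\xi_i^+,\xi_i^-)$ from Lemma 2 with parameters $L,h_i$. Draw independent uniform signs $\sigma_1,\dots,\sigma_m$ and $\omega$. Let $\xi_i:=\xi_i^{\omega\sigma_i}$, and define
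$$w_i=\pi_i+ta_i\xi_i,\qquad u_i^s=\pi_i+s\,ta_i\sigma_i\quad(s=\pm1).$$
Since $ta_i\le2bh_ita_i\le(2\sqrt2/144)\pi_i$, all these weights are at least $\pi_i/2$. Let $W=\sum_iw_i$ and $W_s=\sum_iu_i^s$. The random instance is
$$P=\frac1W\sum_iw_i\delta_{x_i},\qquad Q_s=\frac1{W_s}\sum_iu_i^s\delta_{x_i}.$$
The candidates depend only on $\sigma=(\sigma_i)$.

**Step 2: the sample hides $\omega$.** Given the instance, draw independent counts $N_i\sim\mathrm{Poi}(\nu w_i)$. Since $|\xi_i|\le2bL^2/h_i$,
$$|\nu w_i-\nu\pi_i|\le\frac{2\sqrt2}{144}\cdot\frac{L\sqrt{\nu L\pi_i}}{h_i}\le B_i:=\frac1{48}\max\big\{L,\sqrt{\nu L\pi_i}\big\}.$$
With $\lambda_i=\nu\pi_i+B_i$, this gives
$$\frac{(\nu w_i-\lambda_i)^2}{\lambda_i}\le\min\Big\{4B_i,\ \frac{4B_i^2}{\nu\pi_i}\Big\}\le\frac L{12}.$$

Given $\sigma$ and $\omega$, the counts are independent Poisson mixtures. Flipping $\omega$ exchanges $\xi_i^+$ and $\xi_i^-$. By Lemma 3, for every $\sigma$ the two laws of $(N_i)$ are within total variation $m2^{-L}\le1/50$. Any guess of $\omega$ based on $\sigma$ and $(N_i)$ is therefore wrong with probability at least $0.49$.

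List each $x_i$ with multiplicity $N_i$, in uniformly random order, and append further independent draws from $P$. Given the instance, the first $n$ entries are independent samples from $P$. The total count is Poisson with mean $\nu W\ge8n$. By the Chernoff bound, appended draws are needed with probability at most $(8e^{-7})^n<0.01$. Outside this event, the algorithm's input can be generated from $\sigma$ and $(N_i)$ alone. Hence every selection algorithm returns $Q_{-\omega}$ with probability at least $0.48$.

**Step 3: the candidates are separated.** Condition on $\omega$ and write $\xi_i=\omega\sigma_i\theta_i+\zeta_i$. The $\zeta_i$ are independent and centered, with $\mathbb E\zeta_i^2\le\eta^2$. Symmetrization and the definition of $T_m$ give
$$\mathbb E\Big\|\sum_ia_i\zeta_i\delta_{x_i}\Big\|\le2T_m\,\mathbb E\Big(\sum_ia_i^2\zeta_i^2\Big)^{1/2}\le2\eta T_m .$$

Since $|f|\le1$, normalizing a positive measure of mass $W$ moves it by at most $|W-1|$ in $\|\cdot\|$. Computing variances gives $\mathbb E|W-1|\le2Dt$ and $\mathbb E|W_s-1|\le t$.

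Let $Y_\pm=\|\sum_i\sigma_ia_i(\theta_i\pm1)\delta_{x_i}\|$. Changing one coefficient changes this norm by at most the size of the change. The Efron–Stein inequality therefore gives
$$\mathrm{Var}(Y_\pm)\le\sum_ia_i^2\,\mathbb E(\theta\pm1)^2\le4D^2 .$$

Now $w_i-u_i^s=ta_i\big(\sigma_i(\omega\theta_i-s)+\zeta_i\big)$. Combining the bounds above, with $E:=2\eta T_m+5D$,
$$\mathbb E\,\big|\,\|P-Q_\omega\|-tA_-\big|\le tE,\qquad \mathbb E\,\big|\,\|P-Q_{-\omega}\|-tA_+\big|\le tE .$$
By Markov's inequality, both deviations are at most $20tE$ with probability at least $0.9$. On that event, since $C\le3$,
$$\|P-Q_{-\omega}\|-C\min_s\|P-Q_s\|\ \ge\ t(A_+-CA_--80E)\ \ge\ tG .$$

**Step 4: conclusion.** By Steps 2 and 3, every algorithm has excess distance at least $tG$ with probability at least $0.38>1/3$ over the instance and the sample. The same is then true for some fixed instance, so $\mathrm{Sel}_n(C)\ge tG$. Finally, $\nu L\lesssim n\log(2m)+m$. ∎

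**Lemma 5 (Growth implies hardness).** Let $\rho\in(1/4,1)$, $C\in[1,3]$, $\gamma\in(0,1]$ and $m\ge1$. If $C\,T_{\lfloor\rho m\rfloor}\le(1-\gamma)T_m$, then
$$\mathrm{Sel}_n(C)\ \ge\ \frac{c_\rho\,\gamma^3\,T_m}{\sqrt{n\log(2m)+m}},$$
where $c_\rho>0$ depends only on $\rho$.

*Proof.* Choose points $x_i$ and a unit vector $a$ with $\mathbb E\|\sum_i\sigma_ia_i\delta_{x_i}\|\ge T_m-1$. By symmetry of the signs, we may take $a_i\ge0$. Let $\theta=1$ with probability $3/4$ and $\theta=-3$ otherwise. Then $\mathbb E\theta=0$, and we take $D=3$.

The variables $\sigma_i(\theta_i+1)/2$ are independent uniform signs, so $A_+\ge2T_m-2$.

Let $S=\{i:\theta_i=-3\}$. Conditioning on $S$ and applying Cauchy–Schwarz,
$$A_-\le4\,\mathbb E\Big[T_{|S|}\Big(\sum_{i\in S}a_i^2\Big)^{1/2}\Big]\le2\big(\mathbb ET_{|S|}^2\big)^{1/2}.$$
By (1) and Hoeffding's inequality,
$$\mathbb ET_{|S|}^2\le T_{\lfloor\rho m\rfloor}^2+me^{-2(\rho-1/4)^2m}\le T_{\lfloor\rho m\rfloor}^2+\frac1{4(\rho-1/4)^2}.$$
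Thus $A_-\le2T_{\lfloor\rho m\rfloor}+1/(\rho-1/4)$.

Take $\eta=\gamma/400$ in Proposition 1. Then $G\ge\gamma T_m-K$, where $K=1202+3/(\rho-1/4)$. If $\gamma T_m\ge2K$, then $G\ge\gamma T_m/2$ and the proposition gives the claim. Otherwise $\gamma^3T_m<2K$, and the claim follows from Lemma 4. ∎

### B.4 Proof of Theorem 2

Let $\tau_m=T_m/\sqrt m$. By (1), $\tau_m$ is nonincreasing along powers of two. Let $M$ and $M'$ be the smallest powers of two with $M\ge n\log n$ and $M'\ge n\log^8n$. By (1) and monotonicity of $T_m$,
$$U_{\lceil n\log^8n\rceil}\le2\sqrt2\,\tau_{M'},\qquad U_n\le2\sqrt2\,\tau_{M'}\log^4n .$$
It therefore suffices to prove $\mathrm{Sel}_n\gtrsim\tau_{M'}$. We use Lemma 5 with $\rho=1/2$ and $C=1$. Note that $n\log(2m)\lesssim M$ for all $m\le M'$.

**Case 1: some power of two $m\in(M,M']$ has $T_{m/2}\le2^{-1/14}T_m$.** Lemma 5 with $\gamma=1-2^{-1/14}$ gives $\mathrm{Sel}_n\gtrsim\tau_m\ge\tau_{M'}$.

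**Case 2: there is no such $m$.** Then $T_{M'}\le(M'/M)^{1/14}T_M$. Since $M'/M\ge\frac12\log^7n$,
$$\tau_{M'}\le(M/M')^{3/7}\tau_M\lesssim\frac{\tau_M}{\log^3n}. \tag{2}$$
If $T_M\le2$, then $\tau_{M'}\le2/\sqrt n$ and Lemma 4 finishes the proof.

Otherwise $T_M-T_1\ge T_M/2$, because $T_1\le1$. Let $J=\log_2M\lesssim\log n$. By telescoping, some power of two $m\in[2,M]$ satisfies
$$T_m-T_{m/2}\ge\frac{T_M}{2J}.$$
Put $\gamma=(T_m-T_{m/2})/T_m$. Then $\gamma\ge1/(2J)$, and
$$\gamma^3T_m=\gamma^2(T_m-T_{m/2})\ge\frac{T_M}{8J^3}.$$
Lemma 5 gives $\mathrm{Sel}_n\gtrsim\tau_M/\log^3n$, and (2) completes the proof. ∎

### B.5 Proof of Theorem 3

In this proof, constants may depend on $c_1,c_2,\kappa,C$. Let $\beta=1/2-\kappa>0$. We first show that $T_m\asymp m^\beta$. The lower bound follows from (1).

For the upper bound, fix points $x_1,\dots,x_j$ and let $P=\frac1j\sum_i\delta_{x_i}$. Draw $j$ independent uniform indices $I_1,\dots,I_j$. Desymmetrization and $\|P\|\le1$ give
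$$\mathbb E\Big\|\sum_{l=1}^j\sigma_l\delta_{x_{I_l}}\Big\|\le2jU_j+\sqrt j .$$
The sum equals $\sum_iZ_i\delta_{x_i}$, where $Z_i=\sum_{l:I_l=i}\sigma_l$. Given the indices, the $Z_i$ are independent and symmetric. So $(Z_i)$ has the law of $(\sigma_i'|Z_i|)$ for fresh signs $\sigma_i'$. Each index is drawn exactly once with probability at least $1/e$, so the common value of $\mathbb E|Z_i|$ is at least $1/e$. Jensen's inequality over $(|Z_i|)$ yields
$$\mathbb E\Big\|\sum_{i=1}^j\sigma_i'\delta_{x_i}\Big\|\le e\,(2jU_j+\sqrt j)\lesssim j^{1-\kappa}.$$

Now sort a vector $a$ with $\sum_i a_i^2\le1$ by decreasing absolute value. On the block $2^l\le i<2^{l+1}$ we have $|a_i|\le2^{-l/2}$. The triangle inequality and the contraction principle give
$$T_m\lesssim\sum_{l:\,2^l\le m}2^{-l/2}\,2^{l(1-\kappa)}\lesssim m^\beta .$$

Since $C<4^\beta$, we can fix $\rho\in(1/4,1)$ and $C'$ with $C<C'<\rho^{-\beta}$. Let $m_0=M=\lceil n\log n\rceil$ and $m_{j+1}=\lfloor\rho m_j\rfloor$. If $T_{m_j}<C'T_{m_{j+1}}$ for all $j<l$, then
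$$M^\beta\lesssim T_M\le (C')^{l}\,T_{m_l}\lesssim(C'\rho^\beta)^lM^\beta .$$
As $C'\rho^\beta<1$, this fails once $l$ exceeds a constant. The first $j$ with $C'T_{m_{j+1}}\le T_{m_j}$ is therefore bounded by a constant, and $T_{m_j}\ge(C')^{-j}T_M\gtrsim M^\beta$.

Apply Lemma 5 with $m=m_j$ and $\gamma=1-C/C'$. Since $n\log(2m)+m\lesssim M$, we obtain $\mathrm{Sel}_n(C)\gtrsim M^{\beta-1/2}=M^{-\kappa}$. ∎

### B.6 Proof of Theorem 4

**The rate and the bounds on $C_r$.** A vector with at most $m$ nonzero entries has $\ell_r$ norm at most $m^{1/r-1/2}$ times its $\ell_2$ norm. Hence $T_m\le m^{1/r-1/2}$, and (1) gives $U_n\le2n^{-\kappa}$. If $P$ is uniform on $2n$ points, at least $n$ of them are unobserved, so $U_n\ge n^{-\kappa}/2$.

Taking $Z$ Bernoulli with mean $1/4$ gives $C_r\ge2^{2/r-1}$. The operator $Z\mapsto Z-2\mathbb EZ$ has norm at most 3 on $L_1$ and norm 1 on $L_2$. The Riesz–Thorin theorem gives $C_r\le3^{2/r-1}$. Finally, $2/r-1=1-2\kappa$.

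**Item 1.** Write $Q_\pm=\bar Q\pm v$, where we may assume $v\ne0$. Let $\phi_i=\mathrm{sign}(v_i)|v_i|^{r-1}/\|v\|^{r-1}$. Then $|\phi_i|\le1$ and $\langle\phi,v\rangle=\|v\|$. The algorithm returns $Q_+$ if $\langle\phi,\hat P_n-\bar Q\rangle\ge0$, and $Q_-$ otherwise.

Consider the reflection $Rg=g-2\langle\phi,g\rangle v/\|v\|$. Let $Z$ equal $g_i/v_i$ with probability $|v_i|^r/\|v\|^r$. Then $\mathbb EZ=\langle\phi,g\rangle/\|v\|$, and
$$\|Rg\|^r=\|v\|^r\,\mathbb E|Z-2\mathbb EZ|^r+\sum_{i:v_i=0}|g_i|^r\le C_r^r\|g\|^r .$$

Let $\Delta=\langle\phi,\hat P_n-P\rangle$ and $g=P-\bar Q+\Delta v/\|v\|$. Write $g=g_0+\lambda v$ with $\langle\phi,g_0\rangle=0$. The algorithm returns $Q_+$ exactly when $\lambda\ge0$.

In that case $|\lambda-1|\le\lambda+1$, so $g-v$ is a convex combination of $g+v$ and $R(g+v)$. Thus $\|g-v\|\le C_r\|g+v\|$, which gives
$$\|P-Q_+\|\le C_r\|P-Q_-\|+4|\Delta| .$$
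The case $\lambda<0$ is symmetric. By Chebyshev's inequality, $|\Delta|\le\sqrt{3/n}$ with probability at least $2/3$, and $4\sqrt3<7$.

**Item 2.** Constants may now depend on $r$ and $C$. Bounded variables are dense in $L_r$, so some bounded $Z$ has $\|Z-2\mathbb EZ\|_{L_r}>C\|Z\|_{L_r}$. Its mean is nonzero because $C\ge1$. Rescale it so that $\mathbb EZ=-1$, and let $\theta=Z+1$. Then $\mathbb E\theta=0$ and $\|\theta+1\|_{L_r}>C\|\theta-1\|_{L_r}$.

Apply Proposition 1 with $m=\lceil n\log n\rceil$ distinct points and $a_i=m^{-1/2}$. By the law of large numbers and bounded convergence,
$$A_\pm/m^{1/r-1/2}\to\|\theta\pm1\|_{L_r}.$$
For a small constant $\eta$ and all large $n$, we get $G\gtrsim m^{1/r-1/2}$. Hence $\mathrm{Sel}_n(C)\gtrsim m^{1/r-1}=m^{-\kappa}$. Lemma 4 covers the remaining values of $n$. ∎

### B.7 Proof of Theorem 5

Let $x_1,\dots,x_k$ be shattered. For all real $z_i$,
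$$\Big\|\sum_iz_i\delta_{x_i}\Big\|=\frac12\sum_i|z_i|+\frac12\Big|\sum_iz_i\Big| .$$

Put $\alpha=\gamma/8$. Let $\theta=1$ with probability $1-\alpha$, and $\theta=1-1/\alpha$ otherwise. Then $|\theta|\le D:=8/\gamma$, and
$$\mathbb E\theta=0,\qquad \mathbb E|\theta-1|=1,\qquad \mathbb E|\theta+1|=3-\gamma/2 .$$

Use Proposition 1 with $m=k$, $a_i=k^{-1/2}$ and $C=3-\gamma$. Since $\mathbb E|\sum_i\sigma_ia_i(\theta_i-1)|\le2D$,
$$A_+\ge\tfrac12(3-\gamma/2)\sqrt k,\qquad A_-\le\tfrac12\sqrt k+D .$$
With $\eta=\gamma/3200$ and $T_k\le\sqrt k$, this gives
$$G\ge\frac{\gamma\sqrt k}{8}-\frac{3224}{\gamma}.$$

If $\gamma^2\sqrt k\ge10^5$, then $G\ge\gamma\sqrt k/16$. The proposition yields
$$\mathrm{Sel}_n(3-\gamma)\gtrsim\gamma^6\sqrt{\frac{k}{n\log(2k)+k}}\gtrsim\gamma^6\min\Big\{1,\sqrt{\frac k{n\log k}}\Big\}.$$
Otherwise the claimed bound is $O(1/\sqrt n)$, and it follows from Lemma 4. ∎
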